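# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF SCRAMBLED NET QUADRATURE

Claude

*Autonomous unpublished manuscript*

Loh (2003) used Stein's method and a long fourth moment calculation to show that the scrambled $(0,m,s)$ net estimate of a smooth integral is asymptotically normal. This article gives a short, self-contained proof by the method of moments. The integrand is assumed to have square integrable mixed partial derivatives of order at most one in each variable, with the one of order $s$ not identically zero. No Hölder continuity is needed. The argument also covers scrambled digital $(t,m,s)$ nets with $t$ fixed.

*AMS subject classifications.* Primary 62E20; secondary 60F05, 65C05.
*Key words and phrases.* Central limit theorem, digital net, method of moments, quasi-Monte Carlo, scrambled net.

## 1. Introduction

Consider the numerical evaluation of
$$\mu=\int_{[0,1)^s}f(x)\,dx$$
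from $n$ values of $f$. Owen (1995) suggested averaging $f$ over a net whose digits have been randomly permuted. The average is unbiased, and for smooth $f$ its variance is $O(n^{-3}(\log n)^{s-1})$ [Owen (1997b, 2008)]. This accuracy comes from cancellation among the summands, and the same cancellation makes the distribution of the error hard to study.

Loh [(2003), Theorem 2] proved that the standardized error of a scrambled $(0,m,s)$ net is asymptotically normal when $f$ is smooth and its mixed partial of order $s$ is Hölder continuous and not identically zero. His proof uses an exchangeable pair, a concentration inequality and two fourth moment calculations in which the coordinates are sorted into fourteen classes. Basu and Mukherjee (2017) adapted that argument to scrambled geometric nets. He and Zhu (2017) obtained a normal limit from Lyapunov's theorem for a different, stratified design. We know of no other proof of Loh's theorem. Owen (2025) surveys the related work on error estimation.

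The proof given here rests on one observation. Call the permutations that act on the $k$th digit of the $j$th coordinate a *layer*. After a small approximation, and conditionally on finitely many layers, the error is a sum of terms $Z_u$, indexed by integer vectors $u=(u_1,\dots,u_s)$. The term $Z_u$ depends only on layer $u_j$ of each coordinate $j$, and it has mean zero in each of these layers. Moments can therefore be estimated by counting tuples of vectors $u$, with no need to classify configurations of net points. Counting each tuple once forward and once backward shows that only pairings matter.

Section 2 fixes the definitions and Section 3 decomposes the error. Section 4 contains the counting lemma and Loh's theorem (Theorem 1), which we prove for integrands with square integrable mixed partials and a nonzero mixed partial of order $s$. Theorem 3 extends it to digital nets with fixed $t$, such as those of Sobol'. The Appendix supplies two short estimates, the proof of Theorem 3 and an example concerning the smoothness assumption. The only limit theorems quoted are the classical ones: the moment convergence theorem, Lindeberg's theorem and Lévy's continuity theorem [Billingsley (1995)].

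Several ingredients are borrowed. The Haar decomposition, the leading term of its components and the covariance calculation in Proposition 2 come from Owen (1997a, b), and are proved again here in the form needed. Discarding those $u$ that have a small coordinate is Loh's device. The sum of the $Z_u$ is a multilinear form of the kind whose normal limits were studied by de Jong (1990) and, for sparse index sets, by Blei and Janson (2004). Levin (2018, 2020) proved normal limits for a different statistic, the local discrepancy at a random corner, using the method of moments in the first of these articles. None of their theorems is used below.

As to notation, $\mathcal I\{\cdot\}$ is an indicator, $a^+=\max\{a,0\}$, and $\|\cdot\|$ is the $L^2$ norm of a function or a random variable. For a vector $u$ of $s$ nonnegative integers, $|u|=u_1+\dots+u_s$, and $u^-$ is the vector with coordinates $(u_j-1)^+$. The positive constants $c$ and $C$ may change from line to line. They depend only on the base $b$, on $s$ and on $f$, unless subscripts show otherwise.

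## 2. Nets and scrambled nets

Fix integers $b\ge2$ and $s\ge1$. Points of $[0,1)^s$ are specified by the base $b$ digits of their coordinates. Write $x\sim_u y$ if, for every $j$, the first $u_j$ digits of $x_j$ and $y_j$ agree. The equivalence classes are boxes of volume $b^{-|u|}$, which we call *$u$-cells*.

**DEFINITION.** Points $A_1,\dots,A_{b^m}$ form a *$(t,m,s)$ net in base $b$* if each $u$-cell with $|u|=m-t$ contains exactly $b^t$ of them.

Except in Theorem 3, we take $t=0$. The following properties are then immediate.

- **(N1)** If $|u|\le m$, all $u$-cells contain the same number of points.
- **(N2)** If $|u|\ge m-s$, no $u$-cell contains more than $b^s$ points.
- **(N3)** The count $N_u=\#\{i':A_{i'}\sim_uA_i\}$ does not depend on $i$.

Indeed, $N_u=\max\{1,b^{m-|u|}\}$.

Let $a_{i,j,k}$ be the $k$th digit of the $j$th coordinate $A_{i,j}$ of $A_i$. To each coordinate $j$ and each finite, possibly empty, digit string $a_1,\dots,a_{k-1}$, attach a uniform random permutation $\pi_{j;a_1,\dots,a_{k-1}}$ of $\{0,\dots,b-1\}$. These permutations are independent. The scrambled point $X_i$ has digits
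$$x_{i,j,k}=\pi_{j;a_{i,j,1},\dots,a_{i,j,k-1}}(a_{i,j,k}).$$
*Layer $(j,k)$* consists of the $b^{k-1}$ permutations $\pi_{j;a_1,\dots,a_{k-1}}$. Since the permutations are indexed by unscrambled digits, this layer affects only the $k$th digits of the $j$th coordinates.

The digits of a single $X_i$ are independent and uniform, so $X_i$ is uniform on $[0,1)^s$. For every $u$, scrambling permutes the $u$-cells. Hence (N1) holds for the $X_i$ too, and $X_i\sim_uX_{i'}$ if and only if $A_i\sim_uA_{i'}$. Put
$$\hat\mu=b^{-m}\sum_{i=1}^{b^m}f(X_i),\qquad \sigma^2=\operatorname{Var}(\hat\mu),\qquad W=(\hat\mu-\mu)/\sigma .$$

**DEFINITION.** A function $f\in L^2([0,1)^s)$ is *smooth* if, for each nonempty $v\subseteq\{1,\dots,s\}$, the weak derivative
$$g_v=\Big(\prod_{j\in v}\frac{\partial}{\partial x_j}\Big)\int f(x)\prod_{j\notin v}dx_j$$
is square integrable. We write $g=g_{\{1,\dots,s\}}=\partial^sf/\partial x_1\cdots\partial x_s$.

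**REMARK.** This holds whenever the mixed partials of $f$ of order at most one in each variable are square integrable. In particular, it holds when they are continuous on the closed cube, which is the meaning of smoothness in Owen (2008). The condition displayed in Loh's definition concerns $g$ alone, but his proof also takes every $\int g_v^2$ to be finite [see (27) of Loh (2003)]. Some condition on the lower order derivatives has to be understood in his theorem, since the example in the Appendix shows that it is false otherwise. We keep the condition that his proof uses and drop the Hölder condition on $g$.

## 3. Nested ANOVA decomposition

For $x\in[0,1)$, let $I_k(x)$ be the base $b$ interval of length $b^{-k}$ that contains $x$, and let $P_k\phi(x)$ be the average of $\phi$ over $I_k(x)$. Put $D_0=P_0$ and $D_k=P_k-P_{k-1}$ for $k\ge1$. The operators $D_u=D_{u_1}\otimes\dots\otimes D_{u_s}$ are mutually orthogonal projections of $L^2([0,1)^s)$ that sum to the identity. Thus
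$$f-\mu=\sum_{u\ne0}D_uf .$$

The range $\mathcal Y_u$ of $D_u$ consists of the functions that are constant on $u$-cells and, whenever $u_j\ge1$, sum to zero over the $u_j$th digit of $x_j$. This gives a cancellation rule.

- **(C)** If $\phi\in\mathcal Y_u$ and $u_j\ge1$, then $\phi(X_i)$ averages to zero over the permutation that produces $x_{i,j,u_j}$, all other permutations being held fixed.

Define $S(\phi)=b^{m/2}\sum_i\phi(X_i)$.

**LEMMA 1.** *Let $\phi\in\mathcal Y_u$ with $u\ne0$.*

(a) *If $|u|\le m$, then $S(\phi)=0$.*

(b) *If $\psi\in\mathcal Y_{u'}$ with $u'\ne u$, then $E[S(\phi)S(\psi)]=0$.*

(c) *If $|u|>m$, then $\|S(\phi)\|\le Cb^m\|\phi\|$.*

**PROOF.** Part (a) follows from (N1), because $\phi$ is constant on $u$-cells and has integral zero.

In (b), we may assume by symmetry that $u_j>u_j'$ for some $j$. Then $S(\psi)$ does not depend on layer $(j,u_j)$, and (C) applies.

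For (c), suppose that $A_i\not\sim_{u^-}A_{i'}$. Then, for some $j$, different permutations produce $x_{i,j,u_j}$ and $x_{i',j,u_j}$, and (C) gives $E[\phi(X_i)\phi(X_{i'})]=0$. By (N2), at most $b^{m+s}$ pairs $(i,i')$ remain. For each of them this expectation is at most $\|\phi\|^2$. □

For an integer $r\ge1$, let $\bar g=(P_r\otimes\dots\otimes P_r)g$ be the average of $g$ over cubes of side $b^{-r}$. This step function is bounded, and $\|g-\bar g\|\to0$ as $r\to\infty$. For $k\ge1$ and $u_1,\dots,u_s\ge1$, define
$$\eta_k(x)=b^{-k}\Big(k\text{th digit of }x-\frac{b-1}2\Big),\qquad h_u(x)=\prod_{j=1}^s\eta_{u_j}(x_j).$$

**LEMMA 2.** *If $f$ is smooth, then $\|D_uf\|\le Cb^{-|u|}$ for all $u\neq 0$. If moreover $\min_ju_j>r$, then $\bar gh_u\in\mathcal Y_u$ and*
$$\|D_uf-\bar gh_u\|\le b^{s-|u|}\|g-\bar g\| .$$

**PROOF.** For $k\ge1$, the operator $D_k$ has kernel
$$d_k(x,z)=b^k\mathcal I\{z\in I_k(x)\}-b^{k-1}\mathcal I\{z\in I_{k-1}(x)\}.$$
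Let $K_k(x,y)=\int_y^1d_k(x,z)\,dz$. As a function of $y$, this is continuous, piecewise linear, bounded by 1 in absolute value, and zero outside the interior of $I_{k-1}(x)$. By the Cauchy–Schwarz inequality, the integral operator with kernel $K_k$ has $L^2$ norm at most $b^{1-k}$.

Let $v=\{j:u_j\ge1\}$. Integration by parts in each variable of $v$ gives
$$D_uf(x)=\int g_v(y)\prod_{j\in v}K_{u_j}(x_j,y_j)\,dy_j. \tag{1}$$
This is valid for weak derivatives because $K_k(x,\cdot)$ vanishes at 0 and 1, and so is an $H^1$ limit of test functions. The first bound follows.

Now let $\min_ju_j>r$. Then $\bar g$ is constant on $u^-$-cells, so $\bar gh_u\in\mathcal Y_u$. Also
$$\int K_k(x,y)\,dy=\int z\,d_k(x,z)\,dz=\eta_k(x).$$
Therefore replacing $g$ by $\bar g$ on the right side of (1) yields $\bar g(x)h_u(x)$. Applying the operator norm bound to $g-\bar g$ completes the proof. □

For fixed $m$, the map $S$ is continuous on $L^2$, since each $X_i$ is uniform. Lemma 1 thus gives the orthogonal expansion
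$$T:=S(f-\mu)=b^{3m/2}(\hat\mu-\mu)=\sum_{|u|>m}S(D_uf). \tag{2}$$

Give each $u$ with $|u|>m$ the weight
$$w(u)=b^{-(|u|-m)/2}\le1 .$$
Suppose that $a$ coordinates of $u$ are free and the others are prescribed, where $0\le a\le s$. At most $(m+k+1)^{(a-1)^+}$ such vectors have $|u|=m+k$. Summing over $k\ge1$, we get
$$\sum_{|u|>m,\ a\text{ coordinates free}}w(u)\le Cm^{(a-1)^+}, \tag{3}$$
uniformly in the prescribed values. In particular, (2) and Lemmas 1 and 2 imply that, for smooth $f$,
$$\|T\|^2\le C\sum_{|u|>m}w(u)^4\le Cm^{s-1}. \tag{4}$$

## 4. The method of moments

Consider a tuple $(u^1,\dots,u^p)$ of vectors with $|u^l|>m$. Two members $u^l$ and $u^{l'}$, where $l\ne l'$, *meet* if $u^l_j=u^{l'}_j$ for some $j$. The tuple is *covered* if, for every $l$ and $j$, there is an $l'\ne l$ with $u^l_j=u^{l'}_j$.

A covered tuple is *tangled* if some member meets at least two others, and *paired* otherwise. In a paired tuple, each member shares all its coordinates with the one member that it meets. Such a tuple therefore consists of $p/2$ vectors, each occurring twice, no two of which agree in any coordinate.

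**LEMMA 3.** *If $s\ge2$, then*
$$\sum_{\text{tangled tuples}}\ \prod_{l=1}^pw(u^l)\le C_p\,m^{[p(s-1)-1]/2}.$$

**PROOF.** Classify the tuples according to which of the equalities $u^l_j=u^{l'}_j$ hold. The number of classes is bounded in terms of $p$ and $s$, so it is enough to bound the sum $\Sigma$ over one tangled class. After relabeling, $u^2$ meets both $u^1$ and $u^3$.

Let $\alpha_l$ be the number of coordinates in which $u^l$ differs from every earlier member. Let $\beta_l$ be the number in which it differs from every later member. Given the earlier members, only $\alpha_l$ coordinates of $u^l$ are free. Summing over $u^p,u^{p-1},\dots,u^1$ in turn and using (3) gives the first of the bounds
$$\Sigma\le C_p\,m^{\sum_l(\alpha_l-1)^+},\qquad \Sigma\le C_p\,m^{\sum_l(\beta_l-1)^+}. \tag{5}$$
Summing in the opposite order gives the second.

Since the tuples are covered, $\alpha_l+\beta_l\le s$. Hence
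$$(\alpha_l-1)^++(\beta_l-1)^+\le s-1 .$$
As $s\ge2$, equality requires $\alpha_l=s$ or $\beta_l=s$. Neither holds for $l=2$. Multiplying the two bounds in (5) now gives $\Sigma^2\le C_p\,m^{p(s-1)-1}$. □

We can now state Loh's theorem. The nets for different values of $m$ need not be related, and his condition $b\ge s$ is not used.

**THEOREM 1.** *Let $f$ be smooth in the sense of Section 2, with $\int g^2>0$, and let $\hat\mu$ be based on a scrambled $(0,m,s)$ net in base $b$. Then*
$$cm^{s-1}b^{-3m}\le\sigma^2\le Cm^{s-1}b^{-3m}$$
*for all large $m$, and $W\to N(0,1)$ in distribution as $m\to\infty$.*

For the proof, fix $r$ large enough that $\|\bar g\|>0$, and let $m\ge rs$. Lemma 2 suggests approximating $T$ by
$$Z=\sum_{u\in U}Z_u,\qquad Z_u=S(\bar gh_u),\qquad U=\{u:|u|>m,\ \min_ju_j>r\}.$$
By Lemma 1, this is an orthogonal series that converges in $L^2$. Put
$$\tau^2=EZ^2=\sum_{u\in U}EZ_u^2,$$
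and let $E_*$ denote conditional expectation given the layers $(j,k)$ with $k\le r$. The two estimates below hold under the assumptions of Theorem 1 and are verified in the Appendix.

**PROPOSITION 1.** $\displaystyle\limsup_{m\to\infty}m^{1-s}\|T-Z\|^2\le C\|g-\bar g\|^2$.

**PROPOSITION 2.** (a) *For $u\in U$ and even $p\geq 2$, we have $E_*Z_u^p\le C_{p,r}\,w(u)^p$.*

(b) *For $u\in U$, the conditional moment $E_*Z_u^2$ is nonrandom. Furthermore,*
$$\liminf_{m\to\infty}m^{1-s}\tau^2\ge c\|\bar g\|^2 .$$

**THEOREM 2.** *Under the assumptions of Theorem 1, and for each fixed $r$ with $\|\bar g\|>0$, we have $Z/\tau\to N(0,1)$ in distribution as $m\to\infty$.*

**PROOF.** Under $E_*$, the values $\bar g(X_i)$ are constants. Thus
$$Z_u=b^{m/2}\sum_i\bar g(X_i)\prod_{j=1}^s\eta_{u_j}(X_{i,j})$$
depends only on the layers $(1,u_1),\dots,(s,u_s)$, and it averages to zero over any one of them.

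Suppose first that $s\ge2$. Let $G_u$, $u\in U$, be independent centered normal variables with variances $EZ_u^2=E_*Z_u^2$. Their sum $G$ has law $N(0,\tau^2)$. For an integer $p\ge1$,
$$E_*Z^p-EG^p=\sum_{u^1,\dots,u^p\in U}\Big(E_*\prod_{l=1}^pZ_{u^l}-E\prod_{l=1}^pG_{u^l}\Big). \tag{6}$$
The expansion is legitimate because, by Proposition 2(a) and (3), the series for $Z$ and $G$ converge absolutely in every $L^q$, $q<\infty$. There are three kinds of terms.

(i) *The tuple is not covered.* Some layer $(j,u^l_j)$ enters only the factor $Z_{u^l}$, and the vector $u^l$ occurs only once. Both expectations are zero.

(ii) *The tuple is paired.* Different pairs use disjoint sets of layers. Both expectations equal the product of the same $p/2$ variances.

(iii) *The tuple is tangled.* By Hölder's inequality and Proposition 2(a), both expectations are at most $C_{p,r}\prod_lw(u^l)$ in absolute value.

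Lemma 3 therefore bounds the absolute value of (6) by $C_{p,r}\,m^{[p(s-1)-1]/2}$. Take expectations and divide by $\tau^p$. By Proposition 2(b), for large $m$,
$$|E(Z/\tau)^p-E(G/\tau)^p|\le C_{p,r}\,m^{-1/2}.$$
Every moment of $Z/\tau$ thus tends to the corresponding moment of $N(0,1)$, which implies convergence in distribution.

If $s=1$, then $Z=b^{m/2}\sum_i\bar g(X_i)\sum_{k>m}\eta_k(X_i)$. Group the terms according to the first $m$ digits of $A_i$. Under $E_*$, the groups depend on disjoint sets of permutations, so they are independent. They are centered and, by (N2), bounded by $C_rb^{-m/2}$. Their variances add up to $E_*Z^2=\sum_uE_*Z_u^2=\tau^2$, which is bounded away from zero. Lindeberg's theorem now applies for each of the finitely many values of the conditioning layers. □

**PROOF OF THEOREM 1.** By Propositions 1 and 2(b),
$$\varepsilon_r:=\limsup_{m\to\infty}\frac{\|T-Z\|}{\tau}\le C\,\frac{\|g-\bar g\|}{\|\bar g\|},$$
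and the right side tends to zero as $r\to\infty$. Choosing one $r$ with $\varepsilon_r<1/2$ shows that $\|T\|^2\ge\tau^2/4\ge cm^{s-1}$ for large $m$. Together with (4), this gives the bounds on $\sigma^2=b^{-3m}\|T\|^2$.

Since $W=T/\|T\|$ and $\tau=\|Z\|$, the triangle inequality gives
$$\|W-Z/\tau\|\le\frac{\big|\tau-\|T\|\big|}{\tau}+\frac{\|T-Z\|}{\tau}\le\frac{2\|T-Z\|}{\tau}.$$
By Theorem 2, for each real $\theta$ and each large $r$,
$$\limsup_{m\to\infty}\big|Ee^{\mathrm i\theta W}-e^{-\theta^2/2}\big|\le2|\theta|\varepsilon_r .$$
Letting $r\to\infty$ finishes the proof. □

The argument depends very little on the assumption $t=0$. Let $b$ be a prime power, and identify the digits with the elements of the field $\mathbb F_b$. A net is *digital* if its points can be indexed by $i\in\mathbb F_b^m$ so that every digit $a_{i,j,k}$ is a linear function of $i$ [see Niederreiter (1992), Chapter 4]. For example, the first $2^m$ points of a Sobol' sequence form a digital $(t,m,s)$ net for all $m\ge t$, with $t$ independent of $m$.

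**THEOREM 3.** *Fix $t\ge0$ and a prime power $b$, and let $f$ be as in Theorem 1. The conclusions of Theorem 1 hold for digital $(t,m,s)$ nets in base $b$, scrambled as in Section 2, with constants that may also depend on $t$.*

The changes required are given in the Appendix.

**REMARK.** Like Loh's main theorem, Theorems 1 and 3 assert no rate of convergence. On the way to his theorem, Loh [(2003), Theorem 3] bounded the Kolmogorov distance to normality of an auxiliary truncated statistic. Our proof bypasses that intermediate bound and does not recover it.

## APPENDIX

**PROOF OF PROPOSITION 1.** By (2) and Lemmas 1 and 2,
$$
\begin{aligned}
\|T-Z\|^2&=\sum_{u\in U}\|S(D_uf-\bar gh_u)\|^2+\sum_{|u|>m,\ u\notin U}\|S(D_uf)\|^2\\
&\le C\|g-\bar g\|^2\sum_{u\in U}w(u)^4+C\sum_{|u|>m,\ u\notin U}w(u)^4 .
\end{aligned}
$$
The first sum in the last line is at most $Cm^{s-1}$, by (3). In the second, some coordinate of $u$ lies in $\{0,\dots,r\}$. That sum is at most $C_rm^{s-2}$ if $s\ge2$, again by (3), and it is empty if $s=1$. □

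**PROOF OF PROPOSITION 2.** (a) Expand
$$E_*Z_u^p=b^{mp/2}\sum_{i_1,\dots,i_p}E_*\prod_{l=1}^p\bar g(X_{i_l})h_u(X_{i_l}).$$
Each summand is at most $C_{p,r}b^{-p|u|}$ in absolute value. For each $j$, consider the $p$ strings formed by the first $u_j-1$ digits of $A_{i_1,j},\dots,A_{i_p,j}$. If one of these strings occurs exactly once, the summand vanishes by (C). Otherwise at most $p/2$ of them are distinct, which leaves at most $C_pb^{pu_j/2}$ possibilities for the strings of coordinate $j$.

The strings of all $s$ coordinates determine the $u^-$-cell of each $A_{i_l}$. By (N2), they leave at most $b^s$ choices for each $i_l$. Hence at most $C_pb^{p|u|/2}$ summands are nonzero, and
$$E_*Z_u^p\le C_{p,r}\,b^{mp/2}\,b^{-p|u|}\,b^{p|u|/2}=C_{p,r}\,w(u)^p .$$

(b) A uniform digit has variance $\kappa=(b^2-1)/12$. The images of two distinct digits under one uniform permutation have correlation $-1/(b-1)$, and images under different permutations are independent. Let $\delta_{j,k}(i,i')$ be the indicator that $A_{i,j}$ and $A_{i',j}$ share their first $k$ digits. Then
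$$E_*[h_u(X_i)h_u(X_{i'})]=\kappa^sb^{-2|u|}\,\Upsilon_u(i,i'),$$
where
$$\Upsilon_u(i,i')=\prod_{j=1}^s\frac{b\,\delta_{j,u_j}(i,i')-\delta_{j,u_j-1}(i,i')}{b-1}.$$
Multiplying out the product expresses $\Gamma_u=\sum_{i'}\Upsilon_u(i,i')$ as a fixed linear combination of the counts in (N3). So $\Gamma_u$ does not depend on $i$.

Next, $\Upsilon_u(i,i')=0$ unless $A_i\sim_{u^-}A_{i'}$, and in that case $\bar g(X_i)=\bar g(X_{i'})$. Since $m\ge rs$, (N1) gives $\sum_i\bar g(X_i)^2=b^m\|\bar g\|^2$. Consequently
$$E_*Z_u^2=b^m\kappa^sb^{-2|u|}\,\Gamma_u\sum_i\bar g(X_i)^2=\kappa^s\,w(u)^4\,\Gamma_u\|\bar g\|^2, \tag{7}$$
which is nonrandom.

If $|u|=m+s$, each $u^-$-cell contains a single point, so $\Gamma_u=1$. The set $U$ contains
$$\binom{m-rs+s-1}{s-1}\sim\frac{m^{s-1}}{(s-1)!} \tag{8}$$
such vectors, and each contributes $\kappa^sb^{-2s}\|\bar g\|^2$ to $\tau^2$. □

**PROOF OF THEOREM 3.** Shift the index $m$ so that the net is a $(t,m+t,s)$ net, and keep the definitions of $S$, $w$, $U$ and $Z$. Now $T=S(f-\mu)=b^{t+3m/2}(\hat\mu-\mu)$.

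Property (N1) is unchanged, and (N2) holds with $b^{s+t}$ in place of $b^s$. Property (N3) holds because the indices of the points in an occupied $u$-cell form a coset of the kernel of the linear map $i\mapsto(a_{i,j,k}:1\le j\le s,\ k\le u_j)$. The right side of (7) gains a factor $b^t$. The only other use of $t=0$ was in the last paragraph of the proof of Proposition 2, which we replace as follows.

Write $\mathbf 1=(1,\dots,1)$, and take any $u$ with $|u|=m$ and $\min_ju_j\ge r$. The $b^t+1$ positive integers
$$b^t=N_u\ge N_{u+\mathbf 1}\ge\dots\ge N_{u+b^t\mathbf 1}$$
cannot all be distinct. Thus for some $k$ with $1\le k\le b^t$, the vector $u'=u+k\mathbf 1\in U$ satisfies $N_{u'-\mathbf 1}=N_{u'}$. Points in the same $(u'-\mathbf 1)$-cell then lie in the same $u'$-cell. Every nonzero $\Upsilon_{u'}(i,i')$ therefore equals 1, and $\Gamma_{u'}\ge1$.

Since $|u'|\le m+sb^t$, formula (7) gives $EZ_{u'}^2\ge c_t\|\bar g\|^2$. Distinct vectors $u$ give distinct $u'$, because $|u'|$ determines $k$. The number of vectors $u$ is given by (8). This restores the lower bound on $\tau^2$. □

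**EXAMPLE.** A condition on $g$ alone does not imply asymptotic normality. Take $s=2$, $t=0$, $n=b^m$ and
$$f(x)=x_1x_2+\log(1-x_1).$$
Then $f\in L^2$ and $g\equiv1$, but $g_{\{1\}}\notin L^2$. By (4), the contribution of $x_1x_2$ to $n(\hat\mu-\mu)$ tends to zero in $L^2$.

The numbers $n(1-X_{i,1})$ are, in some order, $k-V_k$ for $1\le k\le n$, where the $V_k$ are independent and uniform on $[0,1)$. The logarithmic term therefore contributes
$$\sum_{k=1}^n\{\log(k-V_k)-E\log(k-V_k)\}.$$
The $k$th term has variance $O(k^{-2})$, so the corresponding infinite series converges in $L^2$ to a nondegenerate variable $L$. It follows that $W\to L/\|L\|$ in distribution. The first term of the series is independent of the rest, and $E(1-V_1)^{-1}=\infty$. Hence $Ee^{-L}=\infty$, and $L$ is not normal.
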